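# Learning Flexible Task Clusters from One Example per Task

Claude

*Autonomous unpublished manuscript*

## Abstract

In multitask learning with flexible task clusters, every feature groups the tasks in its own way, and tasks in the same group share a weight on that feature. This paper determines exactly how many examples are needed to learn such a model from precise outputs. The condition is that every nonempty set of tasks has more examples than there are clusters inside it. We give a polynomial-time algorithm that succeeds under this condition without knowing the clusters, their number or their real-valued centers. When the condition fails, it returns the largest set of tasks that satisfies it. In particular, with $D$ features and at most $K$ clusters per feature, a single example per task suffices to recover all but $KD$ tasks. In contrast, we prove that every convex regularizer needs about $(1-1/K)D$ Gaussian examples per task, however many tasks there are, and that this constant is sharp. The algorithm uses two rounds of lattice reduction. It assumes random finite-precision inputs, slightly perturbed centers and exponentially small noise. With one more example per task and a random scale for each feature, the centers can be arbitrary.

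## 1. Introduction

Multitask learning (MTL) is most needed when no task has enough data to be learned alone. Since sharing between unrelated tasks can be harmful, a popular approach is to cluster the tasks while learning them (Jacob et al., 2008; Kang et al., 2011). Zhong & Kwok (2012) observed that a single clustering is often too rigid. Their convex formulation, FlexTClus, allows a different clustering for each feature, and does not need the number of clusters as input.

Guarantees for this model have been obtained for convex fusion penalties under statistical noise. The cluster recovery result in (Zhong & Kwok, 2012) needs a per-task sample size that grows with the number of tasks. A related estimator is studied in (Tang & Song, 2016). Recently, Li & Li (2026) obtained minimax rates for pairwise fusion in terms of the number of weights that differ from their feature's most common value. When each of the $D$ features has two large clusters, their condition asks for order $D$ examples per task, as single-task regression does.

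However, $K$ clusters per feature involve only $KD$ real parameters. If the clusters were known, about $KD$ examples *in total* could suffice. What, then, does it cost not to know them? This is unclear even without noise. There are up to $K^D$ kinds of tasks, so typically no two tasks are alike. Moreover, the outputs are bilinear in two sets of unknowns, the discrete memberships and the real centers.

In this paper, we answer the question for precise outputs. Knowing the clusters, one needs each set of tasks to have *at least as many* examples as there are clusters inside it. We show that not knowing them only makes this inequality strict, even for a polynomial-time learner (Theorem 1). This holds for every clustering and every allocation of examples to tasks. We also show that convex regularization cannot come close (Theorem 3). On instances where one example per task is enough, every convex penalty needs about $(1-1/K)D$.

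The closest counting conditions are those of Duarte et al. (2013) for jointly sparse signals, where decoding uses exhaustive search and one extra measurement per signal. The closest convex lower bounds are the asymptotic ones of Celentano & Montanari (2022) for symmetric penalties in single-task regression. Ours needs no symmetry, and the penalty may couple any number of tasks.

Computationally, we build on lattice reduction (Lenstra et al., 1982). It solves regression from one example when the weights are rationals of bounded size (Gamarnik & Zadik, 2018) or come from a known set of irrationals (Gamarnik et al., 2021). It also solves certain Gaussian clustering problems (Zadik et al., 2022). These methods do not cover $KD$ unknown real centers. We combine two ideas from cryptanalysis. The centers are first eliminated by the orthogonal lattice method for hidden subset sums (Nguyen & Stern, 1999; Coron & Gini, 2020). The key observation is that the remaining problem then splits over the features. Each piece is a subset sum problem of the type solved in (Lagarias & Odlyzko, 1985; Frieze, 1986), and the strict counting condition excludes its spurious solutions.

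**Notation**: A prime denotes the transpose, $\|\cdot\|$ is the Euclidean or spectral norm, and $[T]=\{1,\dots,T\}$. The indicator vector of a set $C$ is $\mathbf 1_C$, and $\mathbf e_d$ is the $d$th unit vector.

## 2. The Model

There are $T$ tasks, with weight matrix $\mathbf W=[\mathbf w_1,\dots,\mathbf w_T]\in\mathbb R^{D\times T}$. Task $t$ has $n_t\ge1$ examples, and
$$\mathbf y^{(t)}=\mathbf X^{(t)}\mathbf w_t+\boldsymbol\epsilon^{(t)},\qquad \|\boldsymbol\epsilon^{(t)}\|_\infty\le\sigma .\tag{1}$$
The outputs and the bound $\sigma>0$ are rational. The noise may be adversarial, and includes output rounding. Let $N=\sum_tn_t$, and stack all the outputs in $\mathbf y\in\mathbb R^N$.

### 2.1. Counting Clusters and Examples

Each feature $d$ has a fixed, arbitrary family $\mathcal C_d$ of disjoint nonempty sets of tasks. A pair $(d,C)$ with $C\in\mathcal C_d$ is a *cluster*. It has a center $c_{d,C}$, and $W_{dt}=c_{d,C}$ for $t\in C$. Tasks in no set of $\mathcal C_d$ have $W_{dt}=0$, so sparsity is allowed. We use the following assumptions.

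**(A1)** The input entries are integers of magnitude at most $M\ge1$. In some fixed order, each entry takes any given value with probability at most $p$, conditionally on the earlier entries.

**(A2)** The centers are independent of each other and of the inputs, and have densities bounded by $\phi$.

After rescaling, (A1) describes random fixed-point inputs. For example, nondegenerate Gaussian inputs rounded to $b$ binary places have $p=O(2^{-b})$. (The probability that an entry exceeds $M$ is then added to the failure probabilities below.) The rounded inputs must be those that generate the outputs in (1). Assumption (A2) holds if arbitrary centers are perturbed independently and uniformly in intervals of length $1/\phi$. The required number of bits depends on $\phi$ only through $\log\phi$.

For $S\subseteq[T]$, let
$$n(S)=\sum_{t\in S}n_t,\qquad \kappa(S)=\#\{\text{clusters }(d,C):C\subseteq S\}.$$
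The centers counted by $\kappa(S)$ affect only $n(S)$ outputs. Hence, even an oracle that knows the clusters needs $n(S)\ge\kappa(S)$ for all $S$ to determine $\mathbf W$. Our condition is
$$n(S)>\kappa(S)\quad\text{for every nonempty }S.\tag{2}$$
Call a set $P$ of tasks *self-sufficient* if (2) holds after all other tasks are deleted. Here each $C$ is replaced by $C\cap P$, and empty clusters are dropped.

**Proposition 1.** *There is a self-sufficient set $P^*$ that contains all the others. Its complement $S^\circ$ is the largest maximizer of $\kappa(S)-n(S)$. In particular, $n(S^\circ)\le\kappa(S^\circ)$.*

We call $P^*$ the *core*. Adding tasks, however unrelated, never removes a task from the core.

### 2.2. Properties

Define
$$H=(NM)^N,\qquad Q=2^{N+1}NH,\qquad \Lambda=4NQ(3Q)^N,$$
so that $\log\Lambda=O(N^2\log(2NM))$. The following Theorem shows that the core can be learned efficiently, and that the remaining tasks are not identifiable.

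**Theorem 1.** *Assume (A1) and (A2). Let $0<\delta<1$, $p\le\delta/(3DN^28^{T^2})$ and $\sigma\le\delta/(\phi\Lambda)$.*

1. *Algorithm 1 uses only the data, $M$ and $\sigma$, and runs in time polynomial in their bit length. With probability at least $1-2\delta$, it returns the core $P^*$, the exact clusters and zero weights of every feature on $P^*$, and estimates satisfying*
$$|\hat W_{dt}-W_{dt}|\le H\sigma\qquad\text{for all }d\text{ and all }t\in P^*.$$
2. *Suppose that $n_t<D$ for all $t\notin P^*$. With probability at least $1-\delta$, there is a matrix with no more clusters in total than $\mathbf W$, and with the same noiseless outputs, that differs from $\mathbf W$ on every task outside $P^*$.*

Thus polynomially many bits of input and output precision suffice. There is no assumption on the cluster sizes or on how the clusterings of different features overlap. The following Corollary gives two special cases.

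**Corollary 1.** *In the setting of Theorem 1, let $n_t=n$ for all $t$.*

1. *If each feature has at most $K$ clusters, then all but at most $KD/n$ tasks are recovered with probability at least $1-2\delta$. If every cluster has more than $D/n$ tasks, this holds for all tasks.*
2. *Suppose that each feature splits the tasks into $K$ clusters of equal size. If $nT\ge KD+1$, all tasks are recovered with probability at least $1-2\delta$. If $nT\le KD$, any other fixed clustering of this kind fits the noiseless outputs exactly, with probability at least $1-\delta$.*

The noise allowed in Theorem 1 is exponentially small. We do not claim that the exponent is optimal. However, when tasks have a bounded number of examples, exponential precision is necessary for any method.

**Proposition 2.** *Let the entries of $\mathbf w_t$ be independent and uniform over $K$ known values in $[-1,1]$, independently of the inputs and the other tasks. Let the inputs be bounded by $M$, and the outputs be rounded to the nearest multiple of $2\sigma$. Then any estimator identifies $\mathbf w_t$ with probability at most $(2+DM/\sigma)^{n_t}K^{-D}$.*

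### 2.3. Recovery via Lattice Reduction

We use lattice reduction through the following standard subroutine.

**Lemma 1.** *Let $\mathbf F$ be a rational matrix with $m$ columns, let $h>0$ be rational, and put $\nu(\mathbf v)=(\|\mathbf v\|^2+\|\mathbf F\mathbf v\|^2)^{1/2}$. One can compute in polynomial time an integer matrix $\mathrm{Short}(\mathbf F,h)$ with linearly independent columns (possibly none) such that:*

1. *every column $\mathbf b$ has $\nu(\mathbf b)\le2^mh$;*
2. *every $\mathbf v\in\mathbb Z^m$ with $\nu(\mathbf v)\le h$ lies in the span of the columns.*

For each feature, define the known matrix $\mathbf G_d\in\mathbb Z^{N\times T}$ by $(\mathbf G_d\mathbf u)_{(t,i)}=X^{(t)}_{id}u_t$. Let $\mathbf A$ be the unknown integer matrix with one column $\mathbf G_d\mathbf 1_C$ for each cluster. Then (1) becomes
$$\mathbf y=\mathbf A\mathbf c+\boldsymbol\epsilon.\tag{3}$$

---

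**Algorithm 1** Recovering flexible task clusters.

1. $\mathbf B\leftarrow\mathrm{Short}(\mathbf y'/\sigma,\;2NH)$.
2. Let $\hat P$ be the set of tasks having an example whose row in $\mathbf B$ is nonzero. Stop if $\hat P$ is empty.
3. **for** $d=1,\dots,D$ **do**
   - Let $\mathbf F_d$ consist of the columns of $\mathbf B'\mathbf G_d$ indexed by $\hat P$.
   - $\mathbf Z_d\leftarrow\mathrm{Short}((2^TT+1)\mathbf F_d,\;T)$.
   - Tasks with a zero row in $\mathbf Z_d$ get weight zero on feature $d$. Group the others by equality of their rows.
4. Fit the centers of these clusters by least squares on the tasks in $\hat P$.

---

#### 2.3.1. COMPUTING THE RELATIONS

Call $\mathbf v$ a *relation* if $\mathbf A'\mathbf v=\mathbf 0$, and let $\mathcal R$ be the space of relations. By (3), a relation makes $\mathbf y'\mathbf v$ tiny, whatever the centers are. Under (A2), no other short integer vector is likely to do so. Step 1 therefore finds a basis of $\mathcal R$, which depends on the memberships but not on the centers. The examples that take part in relations turn out to be exactly those of the core.

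#### 2.3.2. COMPUTING THE CLUSTERS

Every cluster on feature $d$ satisfies $\mathbf B'\mathbf G_d\mathbf 1_C=\mathbf 0$, an equation that involves no other feature's memberships. At the threshold $N=\kappa([T])+1$ there is only one relation, so linear algebra cannot determine $\mathbf 1_C$. However, under (2), all *short integer* solutions are combinations of the true indicators. Step 3 finds them.

#### 2.3.3. TIME COMPLEXITY

The algorithm performs one reduction in dimension $N$, then $D$ reductions in dimension at most $T$, and one rational least squares fit. The entries of $\mathbf B$ are at most $Q$ in magnitude, and so have $O(N\log(2NM))$ bits. The total time is thus polynomial, regardless of the number of clusters.

### 2.4. Arbitrary Cluster Centers

Assumption (A2) excludes, for instance, equally spaced centers. It can be replaced by a single random scale per feature. Consider the following variant of Algorithm 1: run step 1, and then fit the weight matrix by least squares, subject to its $d$th row lying in $\ker(\mathbf B'\mathbf G_d)$ for every $d$.

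**Theorem 2.** *Let the centers be any fixed real numbers, and suppose that $n(S)\ge\kappa(S)+|S|$ for all $S$. Assume (A1) with $p\le\delta/(DN)$, where $0<\delta<1$. Let (1) be generated with weights $\boldsymbol\Gamma\mathbf W$, where $\boldsymbol\Gamma=\mathrm{diag}(\gamma_1,\dots,\gamma_D)$. The $\gamma_d\in[1,2]$ are independent of each other and of the inputs, and have densities bounded by $\phi$. Then, with probability at least $1-2\delta$, the variant returns $\hat{\mathbf W}$ with*
$$\max_{d,t}|\hat W_{dt}-\gamma_dW_{dt}|\le 4DH(NQM)^T\Lambda\,\phi\sigma/\delta=D\,(2NM)^{O(N^2)}\phi\sigma/\delta .$$

Equivalently, if feature $d$ is recorded in integer multiples of a known random unit $\gamma_d$, then *every* real $\mathbf W$ is recovered with one more example per task than the oracle needs. The integer inputs now need only $O(\log(DN/\delta))$ bits.

## 3. Comparison with Convex Formulations

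In this section, we consider all estimators of the form
$$\min_{\mathbf U}\ \sum_{t=1}^T\|\mathbf y^{(t)}-\mathbf X^{(t)}\mathbf u_t\|^2+\Omega(\mathbf U),\tag{4}$$
where $\Omega:\mathbb R^{D\times T}\to\mathbb R\cup\{\infty\}$ is convex. The squared losses may also be replaced by the constraints $\mathbf X^{(t)}\mathbf u_t=\mathbf y^{(t)}$. FlexTClus has this form after minimizing over its decomposition of the weights, and its solution is unique.

Give each feature $K\ge2$ centers in $[-1,1]$ that are at least $\rho$ apart. Draw each $W_{dt}$ independently and uniformly from the centers of feature $d$. Every task has $n$ noiseless examples with independent standard Gaussian input entries, either exact or rounded to a grid of spacing at most $1/D$. The penalty may depend on the centers, but not on the memberships or the data.

**Theorem 3.** *For every $K\ge2$, $\rho>0$ and $0<\alpha<1-1/K$, there are $c>0$ and $D_0$ with the following property. Let $D\ge D_0$ and $n\le(1-1/K-\alpha)D$. For every $T$, every convex $\Omega$ and every task $t$,*
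$$\Pr\big[\text{(4) has a unique solution }\hat{\mathbf U},\text{ and }\|\hat{\mathbf u}_t-\mathbf w_t\|^2\le cD\big]\le e^{-cD}.$$

We have the following observations.

- **The constant is sharp.** Constrain each weight to lie between its feature's extreme centers. If $m$ entries of $\mathbf w_t$ are extreme, the feasible cone has statistical dimension $D-m/2$, and $m$ concentrates at $2D/K$. Hence $(1-1/K+\alpha)D$ exact Gaussian examples suffice (Donoho & Tanner, 2010; Amelunxen et al., 2014).
- **Tuning does not help.** A union bound covers any data-dependent choice among $e^{o(D)}$ penalties.
- **The gap is of order $D$.** Let the centers satisfy (A2), the inputs be finely rounded, and $T\ge2KD$. With high probability, every cluster has more than $D$ tasks. By Corollary 1, Algorithm 1 then recovers all tasks with $n=1$.

## 4. Conclusion and Future Work

For precise outputs, we determined the exact sample requirement of learning flexible task clusters, and attained it in polynomial time. It differs from the requirement for known clusters only in that an inequality becomes strict. Convex regularization can save at most about a $1/K$ fraction of the examples on the instances of Section 3.

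Algorithm 1 is not a replacement for convex methods on noisy data. Two questions are not settled here. One is the gap between the precision in Theorem 1 and that in Proposition 2. The other is whether the same threshold can be reached efficiently when the inputs have unbounded precision.

## A. Proofs

### A.1. Preliminaries

**Proof of Lemma 1.** The LLL algorithm finds in polynomial time a basis $\mathbf b_1,\dots,\mathbf b_m$ of $\mathbb Z^m$ whose Gram–Schmidt vectors for the norm $\nu$ satisfy $\nu(\mathbf b_i)^2\le2^{j-1}\nu(\mathbf b_j^*)^2$ for $i\le j$ (Lenstra et al., 1982, Propositions 1.6 and 1.26). Return $\mathbf b_1,\dots,\mathbf b_j$, where $j$ is the last index with $\nu(\mathbf b_j^*)\le h$, or $j=0$ if there is none. Part 1 follows. An integer vector whose last nonzero coefficient in this basis has index $k$ has norm at least $\nu(\mathbf b_k^*)$. This gives part 2. ∎

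Let $\mathcal X:\mathbb R^{D\times T}\to\mathbb R^N$ map a weight matrix to its noiseless outputs. For a subspace $V$ of matrices, let $V_S$ consist of its members whose columns outside $S$ vanish. Let $L$ be the span of the matrices $\mathbf e_d\mathbf 1_C'$ over all clusters. Then $\dim L_S=\kappa(S)$, and $\mathbf A$ represents $\mathcal X$ on $L$.

**Lemma 2.** *Under (A1), for any fixed subspace $V$, with probability at least $1-Np$,*
$$\operatorname{rank}(\mathcal X|_V)\ge\dim V-\max_{S\subseteq[T]}\{\dim V_S-n(S)\}.$$
*This also holds for any fixed subset of the examples, with $n(S)$ counting only those retained.*

*Proof.* We use the deficiency form of Rado's theorem (Rado, 1942; Perfect, 1969). For finite nonempty sets of vectors $\mathcal A_1,\dots,\mathcal A_N$, the largest rank obtained by choosing one vector from each set is
$$\min_{J\subseteq[N]}\Big\{N-|J|+\operatorname{rank}\bigcup_{j\in J}\mathcal A_j\Big\}.$$
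For an example $j$ of task $t$, let $\mathcal A_j$ consist of the $D$ functionals $\mathbf U\mapsto U_{dt}$ on $V$. Given $J$, let $S$ be the set of tasks with no example in $J$. The union has rank $\dim V-\dim V_S$, and $N-|J|\ge n(S)$. So some choice of unit vectors as inputs attains the stated rank.

Consequently, in a fixed basis of $V$, some minor of that order is a nonzero polynomial in the inputs, of degree at most $N$. It vanishes with probability at most $Np$ (Schwartz, 1980). The usual induction applies under (A1): if the last variable has degree $k$, its leading coefficient vanishes with probability at most $(N-k)p$, and otherwise that variable has at most $k$ roots. ∎

**Lemma 3.** *Whatever the centers are, the columns of $\mathbf B$ span a space containing $\mathcal R$. Each column $\mathbf b$ satisfies $\|\mathbf b\|\le Q$ and $|\mathbf b'\mathbf A\mathbf c|\le2NQ\sigma$.*

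*Proof.* By Cramer's rule, $\mathcal R$ is spanned by integer vectors whose nonzero entries are, up to sign, minors of $\mathbf A$ of order less than $N$. By Hadamard's inequality, these vectors have norm at most $H$. Each such $\mathbf v$ has $|\mathbf y'\mathbf v|=|\boldsymbol\epsilon'\mathbf v|\le\sigma\sqrt NH$, so $\nu(\mathbf v)\le2NH$. Lemma 1 now gives the first claim, and also $\|\mathbf b\|\le Q$ and $|\mathbf y'\mathbf b|\le\sigma Q$. Finally, $|\boldsymbol\epsilon'\mathbf b|\le\sigma\sqrt NQ$. ∎

We also use the following fact. If an integer matrix has rank $m\ge1$ and norm at most $s$, then
$$\text{its smallest nonzero singular value is at least }s^{-(m-1)}.\tag{5}$$
Indeed, the product of its squared nonzero singular values is the sum of its squared minors of order $m$, which is at least one.

### A.2. Proof of Proposition 1

Each function $S\mapsto\mathbb 1[C\subseteq S]$ is supermodular, and hence so is $\kappa-n$. Its maximizers are thus closed under unions. Let $S^\circ$ be the largest one and $P^*$ its complement. Comparison with the empty set gives $n(S^\circ)\le\kappa(S^\circ)$.

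After $S^\circ$ is deleted, the number of clusters inside a nonempty $S\subseteq P^*$ is
$$\kappa^*(S)=\kappa(S\cup S^\circ)-\kappa(S^\circ)\le n(S)-1,\tag{6}$$
because $S\cup S^\circ$ is not a maximizer. So $P^*$ is self-sufficient.

Now let $P$ be any set for which $S=P\cap S^\circ$ is nonempty. The number of clusters inside $S^\circ$ that meet $S$ is $\kappa(S^\circ)-\kappa(S^\circ\setminus S)\ge n(S)$. On restriction to $P$, these are distinct clusters inside $S$. Hence $P$ is not self-sufficient. ∎

### A.3. Proof of Theorem 1

**Step 1 finds the relations.** Condition on the inputs. If $\mathbf v\in\mathbb Z^N$ is not a relation, then $\mathbf A'\mathbf v$ has an entry of magnitude at least one. By (A2), $\mathbf v'\mathbf A\mathbf c$ has density at most $\phi$, so
$$\Pr[|\mathbf v'\mathbf A\mathbf c|\le2NQ\sigma]\le4NQ\sigma\phi .$$
There are at most $(3Q)^N$ integer vectors of norm at most $Q$. By a union bound and Lemma 3, the columns of $\mathbf B$ span exactly $\mathcal R$ with probability at least $1-\Lambda\phi\sigma\ge1-\delta$. The event used here does not involve the noise.

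**Rank conditions.** List first the examples of $S^\circ$ and the clusters inside $S^\circ$. Then
$$\mathbf A=\begin{bmatrix}\mathbf A^\circ&*\\ \mathbf 0&\mathbf A^*\end{bmatrix}.$$
Let $L^*$ and $\mathbf G_d^*$ be the analogues of $L$ and $\mathbf G_d$ for the core. Let $E_d^*\subseteq\mathbb R^{P^*}$ be the span of the vectors $\mathbf 1_{C\cap P^*}$, $C\in\mathcal C_d$. We claim that the following hold together with probability at least $1-\delta$.

(a) $\mathbf A^\circ$ has full row rank.

(b) $\mathbf A^*$ has full column rank after any one row is deleted.

(c) For every $d$ and every integer vector $\mathbf u\notin E^*_d$ with $\|\mathbf u\|\le2^TT$, the vector $\mathbf G_d^*\mathbf u$ is outside the column space of $\mathbf A^*$.

For (a), apply Lemma 2 to $L_{S^\circ}$ on the tasks in $S^\circ$. The maximum is attained at $S^\circ$, so the rank is at least $n(S^\circ)$.

For (b), apply it to $L^*$ with one example deleted. By (6), the maximum is zero.

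For (c), apply it to $V=L^*\oplus\operatorname{span}(\mathbf e_d\mathbf u')$. By (6), $\dim V_S\le\kappa^*(S)+1\le n(S)$ for nonempty $S$. Thus $\mathcal X$ is injective on $V$, which gives (c) for this pair $(d,\mathbf u)$.

There are at most $(2^{T+1}T+1)^T\le8^{T^2}$ vectors $\mathbf u$. The total failure probability is therefore at most $(1+N+D8^{T^2})Np\le\delta$, as claimed. From now on, assume (a)–(c) and that $\mathbf B$ spans $\mathcal R$.

**Step 2 finds the core.** By (a), every relation vanishes on the examples of $S^\circ$. Hence $\mathcal R=\{\mathbf 0\}\oplus\ker(\mathbf A^{*\prime})$. By (b), each row of $\mathbf A^*$ is a combination of the other rows, so some relation is nonzero on it. As every task has an example, $\hat P=P^*$.

**Step 3 finds the clusters.** By the form of $\mathcal R$, we have $\mathbf F_d\mathbf u=\mathbf 0$ if and only if $\mathbf G_d^*\mathbf u$ is in the column space of $\mathbf A^*$. Each $\mathbf 1_{C\cap P^*}$ has this property and has norm at most $T$. By Lemma 1, the span of $\mathbf Z_d$ contains $E_d^*$.

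Conversely, each column $\mathbf u$ of $\mathbf Z_d$ satisfies
$$\|\mathbf u\|^2+(2^TT+1)^2\|\mathbf F_d\mathbf u\|^2\le(2^TT)^2.$$
Since $\mathbf F_d\mathbf u$ is integral, it is zero. Also $\|\mathbf u\|\le2^TT$, so $\mathbf u\in E_d^*$ by (c). Thus $\mathbf Z_d$ is the matrix of cluster indicators multiplied on the right by an invertible matrix. Its zero rows are the tasks in no cluster, and two other rows agree exactly when their tasks share a cluster.

**Step 4 finds the centers.** The matrix $\mathbf A^*$ is now known. It has full column rank, and so has at most $N$ columns and norm at most $NM$. By (5), the least squares error is at most $(NM)^{N-1}\sqrt N\sigma\le H\sigma$. Together with Section 2.3.3, this proves part 1.

**The remaining tasks.** Every $t\in S^\circ$ lies in some cluster, since otherwise deleting it from $S^\circ$ would increase $\kappa-n$. Let $d_t$ be the feature of such a cluster. Almost surely, $W_{d_tt}\ne0$.

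As $n_t<D$, we can fix a set $J_t$ of $n_t$ features that omits $d_t$. By the polynomial bound in the proof of Lemma 2, with probability at least $1-Np$ the columns $J_t$ of $\mathbf X^{(t)}$ form an invertible matrix for every $t\in S^\circ$. Replace each such $\mathbf w_t$ by the vector supported on $J_t$ that has the same noiseless outputs. This changes every task in $S^\circ$. It removes $\kappa(S^\circ)$ clusters and creates at most $n(S^\circ)\le\kappa(S^\circ)$ new ones. This proves part 2. ∎

### A.4. Proofs of Corollary 1 and Proposition 2

For part 1 of the Corollary, $n|S^\circ|\le\kappa(S^\circ)\le KD$. If every cluster has at least $m$ tasks, then $\kappa(S)\le D|S|/m$, and (2) holds when $m>D/n$.

Taking $m=T/K$ gives the first claim of part 2. If $nT\le KD$, any clustering with $K$ equal clusters per feature has
$$\kappa(S)-n(S)\le|S|(KD/T-n)\le KD-nT.$$
By Lemma 2, its matrix $\mathbf A$ has rank $nT$ with probability at least $1-Np$, and so it fits any outputs. ∎

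For Proposition 2, condition on the inputs, the other tasks and the estimator's randomness. The outputs of task $t$ take at most $(2+DM/\sigma)^{n_t}$ values. The estimator is therefore correct on at most that many of the $K^D$ equally likely vectors. ∎

### A.5. Proof of Theorem 2

Let $\boldsymbol\omega_d\in\mathbb R^T$ be the $d$th row of $\mathbf W$. Put $E_d=\operatorname{span}\{\mathbf 1_C:C\in\mathcal C_d\}$ and $\hat E_d=\ker(\mathbf B'\mathbf G_d)$. Since $\boldsymbol\Gamma\mathbf W\in L$, Lemma 3 applies with $\mathbf A\mathbf c=\sum_d\gamma_d\mathbf G_d\boldsymbol\omega_d$.

**The fitted spaces are not too large.** Let $V^d=L+\{\mathbf e_d\mathbf u':\mathbf u\in\mathbb R^T\}$. Then $\dim V^d_S\le\kappa(S)+|S|\le n(S)$. By Lemma 2, with probability at least $1-DNp\ge1-\delta$, the map $\mathcal X$ is injective on every $V^d$. In particular, $\mathbf A$ has full column rank.

If $\mathbf u\in\hat E_d$, then $\mathbf G_d\mathbf u\perp\mathcal R$ by Lemma 3. Thus $\mathcal X(\mathbf e_d\mathbf u')\in\mathcal X(L)$, and injectivity gives $\mathbf u\in E_d$. Hence $\hat{\mathbf W}\in L$.

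**They nearly contain the truth.** Put $\tau=\Lambda\phi\sigma/\delta$, and condition on the inputs. If $|\mathbf v'\mathbf G_d\boldsymbol\omega_d|>\tau$ for some $d$, then $\mathbf v'\mathbf A\mathbf c$ has density at most $\phi/\tau$. The union bound of Section A.3 shows that, with probability at least $1-\delta$, every entry of every $\mathbf B'\mathbf G_d\boldsymbol\omega_d$ has magnitude at most $\tau$.

The integer matrix $\mathbf B'\mathbf G_d$ has rank at most $T$ and norm at most $NQM$. By (5), $\operatorname{dist}(\boldsymbol\omega_d,\hat E_d)\le(NQM)^T\tau$. So some feasible matrix is within Frobenius distance $\zeta=2\sqrt D(NQM)^T\tau$ of $\boldsymbol\Gamma\mathbf W$.

Since $\|\mathcal X\|\le\sqrt{ND}M$, least squares optimality gives
$$\|\mathcal X(\hat{\mathbf W}-\boldsymbol\Gamma\mathbf W)\|\le\sqrt{ND}M\zeta+2\sqrt N\sigma .$$
The difference lies in $L$. By (5) applied to $\mathbf A$, each of its entries is at most $H(\sqrt D\zeta+2\sigma)\le4DH(NQM)^T\tau$ in magnitude. ∎

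### A.6. Proof of Theorem 3

The idea is that a penalty cannot prefer a typical weight vector to almost all of its random perturbations. The perturbations that do no worse have a wide convex hull, which $n$ examples cannot exclude.

Put $\theta=1-1/K$. Choose $b$ such that $\theta\,\mathbb E[g^2\mathbb 1_{|g|\le b}]\ge\theta-\alpha/4$ for standard normal $g$, and set
$$\eta=\frac{\rho}{2b},\qquad a_1=\frac{\sqrt{\theta-\alpha/2}-\sqrt{\theta-\alpha}}4,\qquad r=\frac{\eta a_1\sqrt D}{64}.$$
Let $\beta=e^{-aD}$, where $a>0$ is sufficiently small and then $D$ is sufficiently large. These choices and the implicit constants depend only on $K,\rho,\alpha$, and the implicit constants do not depend on $a$. We use Gaussian concentration: a 1-Lipschitz function of a standard Gaussian vector deviates from its mean by $s$ in a given direction with probability at most $e^{-s^2/2}$.

**Reduction to one task.** Condition on all the other tasks. For $\ell\in\mathbb R$, let $F_\ell$ be the set of $t$th columns of those $\mathbf U$ for which objective (4), without the loss of task $t$, is at most $\ell$. These sets are convex and nested. They do not depend on $\mathbf X^{(t)}$ or on $\mathbf z=\mathbf w_t$, which is uniform on a grid of $K^D$ points.

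For grid points, write $\mathbf s\preceq\mathbf z$ if every $F_\ell$ that meets the closed ball of radius $r$ about $\mathbf z$ also meets that about $\mathbf s$. By nesting, any two points are comparable. Define
$$\mathcal K(\mathbf z)=\operatorname{conv}\{\mathbf s-\mathbf z:\mathbf s\preceq\mathbf z\}.$$

**A reversible perturbation.** Draw an independent $\mathbf g\sim\mathcal N(\mathbf 0,\mathbf I_D)$. Let $h_d=g_d$ if $|g_d|\le b$ and $z_d$ has a neighboring center in the direction of the sign of $g_d$. Otherwise let $h_d=0$. Independently for each $d$, move $z_d$ to that neighbor with probability $\eta|h_d|$ divided by the gap between the two centers. This probability is at most $1/2$. The result $\tilde{\mathbf z}$ satisfies
$$\mathbb E[\tilde{\mathbf z}-\mathbf z\mid\mathbf z,\mathbf g]=\eta\mathbf h,\qquad\text{and also}\qquad \mathbf g'\mathbf h=\|\mathbf h\|^2 .$$

After averaging over $\mathbf g$, each coordinate has a symmetric transition matrix with diagonal entries at least $1/2$. Their tensor product is thus symmetric and positive semidefinite. So $(\mathbf z,\tilde{\mathbf z})$ is exchangeable, and $\Pr[\mathbf z,\tilde{\mathbf z}\in\mathcal B]\ge\Pr[\mathcal B]^2$ for every set $\mathcal B$ of grid points. Take
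$$\mathcal B=\{\mathbf z:\Pr[\tilde{\mathbf z}\preceq\mathbf z\mid\mathbf z]<\beta\}.$$
By comparability and exchangeability,
$$\Pr[\mathcal B]^2\le2\Pr[\mathbf z\in\mathcal B,\ \tilde{\mathbf z}\preceq\mathbf z]\le2\beta\Pr[\mathcal B].$$
Hence $\Pr[\mathcal B]\le2\beta$.

**The hull is wide.** The variables $h_d^2$ are independent, lie in $[0,b^2]$, and have mean at least $\theta-\alpha/4$. By Hoeffding's inequality and Gaussian concentration, the event
$$\|\mathbf h\|^2\ge(\theta-\alpha/2)D,\qquad\|\mathbf g\|\le2\sqrt D\tag{7}$$
fails with probability at most $e^{-\alpha^2D/(8b^4)}+e^{-D/2}\le\beta^2/4$. By Markov's inequality, with probability at least $1-3\beta$, the point $\mathbf z$ is outside $\mathcal B$ and (7) has conditional failure probability at most $\beta/4$. Fix such a $\mathbf z$.

Let $q=\Pr[\tilde{\mathbf z}\preceq\mathbf z\mid\mathbf z,\mathbf g]$. Since $q\le 1$ and its mean is at least $\beta$, both $q\ge\beta/2$ and (7) hold with probability at least $\beta/4$ over $\mathbf g$. Consider such a $\mathbf g$.

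If $\eta\mathbf h$ is at distance $m>0$ from $\mathcal K(\mathbf z)$, some unit vector $\mathbf u$ has $\mathbf u'(\mathbf v-\eta\mathbf h)\le-m$ for all $\mathbf v\in\mathcal K(\mathbf z)$. Each coordinate of $\tilde{\mathbf z}$ lies in $[-1,1]$, so Hoeffding's inequality gives $q\le e^{-m^2/2}$. Therefore some $\mathbf v\in\mathcal K(\mathbf z)$ has $\|\mathbf v-\eta\mathbf h\|\le2\sqrt{aD}$. By (7), $\|\mathbf h\|\ge\sqrt D/2$, and so
$$\|\mathbf v\|\ge\frac{\eta\sqrt D}4,\qquad \frac{\mathbf g'\mathbf v}{\|\mathbf v\|}\ge\big(\sqrt{\theta-\alpha/2}-O(\sqrt a)\big)\sqrt D .$$

Let $\mathcal V=\{\mathbf v/\|\mathbf v\|:\mathbf v\in\mathcal K(\mathbf z),\ \|\mathbf v\|\ge\eta\sqrt D/4\}$. The 1-Lipschitz function $\max_{\mathbf v\in\mathcal V}\mathbf g'\mathbf v$ reaches the last bound with probability at least $\beta/4$. By concentration, its mean is below that bound by at most $O(\sqrt{aD})$. For small $a$ and large $D$, it follows that
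$$\mathbb E\max_{\mathbf v\in\mathcal V}\mathbf g'\mathbf v\ge\sqrt{n+1}+3a_1\sqrt D.\tag{8}$$

**The examples do not exclude the hull.** Append an independent Gaussian row to $\mathbf X^{(t)}$ to form $\mathbf X^+$. Let $\boldsymbol\Xi$ be this matrix before any rounding, so that $\|\mathbf X^+-\boldsymbol\Xi\|\le1$. For a compact set $\mathcal V$ of unit vectors, Gordon's (1985) inequality gives
$$\mathbb E\min_{\|\boldsymbol\xi\|=1}\max_{\mathbf v\in\mathcal V}\boldsymbol\xi'\boldsymbol\Xi\mathbf v\ \ge\ \mathbb E\max_{\mathbf v\in\mathcal V}\mathbf g'\mathbf v-\sqrt{n+1}.$$
Also, $\mathbb E\|\boldsymbol\Xi\|\le2\sqrt D$. By (8) and concentration, except with probability $e^{-a_1^2D/2}+e^{-D/2}$,
$$\min_{\|\boldsymbol\xi\|=1}\max_{\mathbf v\in\mathcal K(\mathbf z)}\boldsymbol\xi'\mathbf X^+\mathbf v\ge\frac{\eta a_1D}4,\qquad\|\mathbf X^+\|\le4\sqrt D.\tag{9}$$

Assume (9), and suppose that (4) has a solution whose $t$th column $\hat{\mathbf u}$ is within $r$ of $\mathbf z$. Let $\ell$ be its objective value without the loss of task $t$, so that $\hat{\mathbf u}\in F_\ell$. Every $\mathbf s\preceq\mathbf z$ is within $r$ of a point of $F_\ell$. By convexity, every point of $\mathcal K(\mathbf z)$ is within $2r$ of a point of $F_\ell-\hat{\mathbf u}$. Thus, for each unit vector $\boldsymbol\xi$,
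$$\sup_{\mathbf u\in F_\ell}\boldsymbol\xi'\mathbf X^+(\mathbf u-\hat{\mathbf u})\ge\frac{\eta a_1D}4-8r\sqrt D>0 .$$

The convex set $\mathbf X^+(F_\ell-\hat{\mathbf u})$ therefore has the origin in its interior, and contains a nonzero multiple of $\mathbf e_{n+1}$. This gives $\mathbf u\in F_\ell$ with $\mathbf u\ne\hat{\mathbf u}$ and $\mathbf X^{(t)}\mathbf u=\mathbf X^{(t)}\hat{\mathbf u}$. By the definition of $F_\ell$, this $\mathbf u$ extends to a second solution of (4).

The exceptional events have total probability at most $3\beta+e^{-a_1^2D/2}+e^{-D/2}$. Taking $c\le r^2/D$ small enough completes the proof. ∎
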